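Claude

*Autonomous unpublished manuscript*

*Mathematics*

# The Best Accuracy of Density Estimates Constructed by Observations with a Long-Memory Controlling Sequence

**ABSTRACT:** Conditionally independent observations are controlled by an unobserved two-state sequence with known law. The state records whether a Gaussian sequence, with correlations of order $j^{-\alpha}$ and spectral density of order $|\omega|^{\alpha-1}$, exceeds a given level. The conditional densities are unknown bounded elements of a Sobolev ball of even order $s\ge2$. For $0<\alpha<1$, a minimax lower bound is proved for the mean integrated squared error of estimates of the marginal density. For $1/3<\alpha<1$, an estimate attaining its order is constructed. When $\alpha=1/2$, the state frequencies have variance of order $n^{-1/2}$, and the maximal risk of the kernel estimate is at least of this order. The minimax risk is then of order $(n\log n)^{-2/3}$ if the states are equally probable, and $n^{-3/4}$ otherwise.

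**Key words:** conditionally independent sequence, kernel estimate, long memory, minimax lower bound

Kvatadze and Pharjiani [1] bounded the error of the kernel estimate for conditionally independent observations. Their bound contains a term of order $n^{-1/2}$, which comes from a condition on the variance of the state frequencies. We determine how much of this term any estimate can remove, for a natural family of controlling sequences on which that condition is sharp.

Consider a stationary sequence $\{\xi_i,X_i\}_{i\ge1}$ with $\xi_i\in\{b_1,b_2\}$, $X_i\in R$ and $P(\xi_1=b_j)=p_j$.

**Definition 1.** The sequence $\{X_i\}$ is conditionally independent with densities $f_1,f_2$ if, given $\{\xi_i\}$, its members are independent and $X_i$ has density $f_j$ when $\xi_i=b_j$.

Only $X_1,\dots,X_n$ are observed. The density to be estimated is $\bar f=p_1f_1+p_2f_2$.

**Definition 2.** Let $0<\alpha<1$. Let $\{G_i\}$ be a centred stationary Gaussian sequence of unit variance whose correlations $\rho_j=\int_{-\pi}^{\pi}e^{ij\omega}g(\omega)d\omega$ satisfy

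$$\rho_j\asymp(1+|j|)^{-\alpha}\quad\text{for all } j,\qquad g(\omega)\asymp|\omega|^{\alpha-1}\quad\text{for }0<|\omega|\le\pi. \tag{1}$$

We call $\{\xi_i\}$ a threshold sequence with exponent $\alpha$ and level $u$ if $\xi_i=b_1$ exactly when $G_i>u$.

Here $\asymp$ means that the ratio lies between two positive constants. Fractional Gaussian noise with Hurst index $1-\alpha/2$ satisfies (1). The equality $p_1=p_2$ means $u=0$.

## Some facts about density estimates for dependent observations.

We write $\|\cdot\|$ for the norm of $L_2(R)$ and $D$ for variance. Fix an even $s\ge2$ and $L>0$. Let $W_s(L)$ be the set of densities $f\le L$ having a bounded continuous $s$-th derivative with $\|f^{(s)}\|\le L$. For a given law of $\{\xi_i\}$, put

$$R_n=\inf_{\tilde f}\ \sup_{f_1,f_2\in W_s(L)}E\|\tilde f-\bar f\|^2 .$$

The infimum is over all estimates, which may depend on that law. Constants $c,C>0$ never depend on $n,f_1,f_2$.

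Let $k$ be a bounded even kernel with $\int k=1$, vanishing moments of orders $1,\dots,s-1$, and $\int x^s|k|<\infty$. Put $k_a(x)=ak(ax)$ and $\hat f_n=n^{-1}\sum_{i\le n}k_a(\cdot-X_i)$. Let $\nu_n$ count the $i\le n$ with $\xi_i=b_1$. Conditioning on $\{\xi_i\}$ gives

$$E\|\hat f_n-\bar f\|^2=D(\nu_n/n)\,\|k_a*(f_1-f_2)\|^2+O(a^{-2s})+O(a/n), \tag{2}$$

where both remainders are nonnegative. Under the condition

$$D(\nu_n/n)\le Cn^{-1/2}, \tag{3}$$

this gives the order of the bound in Theorem 1 of [1]; see [2] for more states. That theorem is stated for independent $\xi_i$, for which (3) is far from sharp, but (2) holds for every stationary controlling sequence.

Taking $f_1=f_2$ and using the classical lower bound for independent samples [3], we always have

$$R_n\ge cn^{-2s/(2s+1)}. \tag{4}$$

For a threshold sequence, the Hermite expansion shows that $I_i=\mathbf 1\{G_i>u\}$ has covariances $\asymp\rho_j$. Hence $D(\nu_n/n)\asymp n^{-\alpha}$, and (3) is sharp exactly when $\alpha=1/2$. By (2), for fixed $f_1\ne f_2$ and any $a=a_n\to\infty$, the risk of $\hat f_n$ is at least of order $n^{-\alpha}$. Such limits for kernel estimates under long memory go back to Hall and Hart [4] and Csörgő and Mielniczuk [5].

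The closest minimax results known to us concern Markov controlling sequences. Abraham, Gassiat and Naulet [6] treat nearly equal $f_1,f_2$ under a spectral gap. Zhang and Weinberger [7] treat Gaussian observations and slow chains. From [6] we take the idea of estimating a separating direction and then using second and third moments. Block averaging is used in [7]. Neither paper covers threshold sequences.

## Some facts about Gaussian sequences and Fisher information.

Let $\varphi,\Phi$ be the standard normal density and distribution function. Since $\inf g>0$, we may write $G_i=Z_i+\tau\varepsilon_i$ with $0<\tau<1$. Here $Z$ is stationary Gaussian, and the $\varepsilon_i$ are standard normal, independent of each other and of $Z$. Put

$$m(z)=\Phi((z-u)/\tau)-p_1,\qquad \zeta_i=m(Z_i)=E(I_i\mid Z)-p_1 .$$

Since $Em(Z_0+t)=\Phi(t-u)-p_1$, we have

$$Em(Z_0)=0,\qquad Em'(Z_0)=\varphi(u),\qquad Em''(Z_0)=u\varphi(u). \tag{5}$$

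Let $F$ be a smooth function of finitely many $Z_i$ with bounded derivatives. Its derivative tensors $\nabla^qF$ are given the inner product induced by $\operatorname{Cov}(Z_i,Z_j)$. We use three standard facts (see [8] for the first two).

* The first Wiener chaos component of $F$ is $\sum_iZ_iE\partial_iF$.
* The sum of its components of orders $\ge q$ has second moment at most $E\|\nabla^qF\|^2$.
* If $\|\nabla F\|\le b$, Gaussian concentration gives $E|F-EF|^p\le C_pb^p$ for all $p\ge1$.

If $F$ is the average of $z_1(i)z_2(i)z_3(i)$ over $N$ consecutive indices, the Leibniz rule gives, for $1\le q\le3$,

$$\|\nabla^qF\|^2\le \frac C{N^2}\sum_{k_1+k_2+k_3=q}\ \sum_{i,i'}\ \prod_{p=1}^3\left|\langle\nabla^{k_p}z_p(i),\nabla^{k_p}z_p(i')\rangle\right| . \tag{6}$$

In particular, if each $z_p(i)$ is $\zeta_{i+j_p}$ or $1$, then uniformly in the $j_p$,

$$\|\nabla^qF\|^2\le CN^{-1}\sum_{|j|<N}\rho_j^q. \tag{7}$$

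**Lemma 1.** *Let three standard jointly normal variables have correlations $x,y,z\ge0$. Let $\mathcal K$ be the third joint cumulant of the indicators that they exceed $u$, and put $\Sigma=xy+xz+yz$. As $x,y,z\to0$,*

$$\mathcal K=(u\varphi(u)^3+o(1))\Sigma,\qquad \partial_u\mathcal K\big|_{u=0}=(\varphi(0)^3+o(1))\Sigma .$$

**Proof.** The function $\mathcal K$ is smooth near $x=y=z=0$. It vanishes when two correlations vanish, because one variable is then independent of the others. By Hadamard's lemma, $\mathcal K=xyh_1+xzh_2+yzh_3$ with smooth $h_p(u,x,y,z)$. By Plackett's identity [9], differentiation in a correlation equals differentiation in the two corresponding means. Hence $h_p(u,0,0,0)=\Phi''(-u)\Phi'(-u)^2=u\varphi(u)^3$. ∎

At distinct indices, the $\zeta_i$ have the same covariances and third cumulants as the $I_i$.

The next lemma is a Fisher information form of the comparison with an erasure channel, due to Samorodnitsky and to Polyanskiy and Wu (see [10]). An *$\eta$-subset* of a finite set retains each point with probability $\eta$, independently of everything else. We write $\mathcal J$ for Fisher information.

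**Lemma 2.** *Let $U\in\{-1,1\}^n$ have positive probabilities depending smoothly on a parameter. Obtain $Y$ by multiplying the coordinates of $U$ by independent signs of mean $\sqrt\eta$. Then $\mathcal J(Y)\le E_S\mathcal J(U_S)$, where $S$ is an $\eta$-subset of $\{1,\dots,n\}$.*

**Proof.** Let $T$ be any collection of variables $U_j,Y_j$ with $j\neq i$, and let $y=E(U_i\mid T)$. Adding $U_i$ to $T$ increases the information by $E\,\dot y^2/(1-y^2)$. Adding $Y_i$ increases it by $E\,\eta\dot y^2/(1-\eta y^2)$. Thus $\mathcal J(T,Y_i)\le\eta\mathcal J(T,U_i)+(1-\eta)\mathcal J(T)$. Apply this to each coordinate in turn. ∎

## Main Results.

Define

$$r_n=\begin{cases}
n^{-(1-\alpha+2\alpha^2)/(1+\alpha)},& \alpha\le1/3,\ \text{ or }\ p_1=p_2\text{ and }\alpha<1/2,\\
(n\log n)^{-2/3},& p_1=p_2,\ \alpha=1/2,\\
n^{-(1+2\alpha)/3},& p_1=p_2,\ \alpha>1/2,\\
n^{-(1+\alpha)/2},& p_1\ne p_2,\ \alpha>1/3.
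\end{cases}$$

Put $\eta_n=n^\alpha r_n$, so that $\eta_n\to0$. The pairs used in the lower bound have $\|f_1-f_2\|^2\asymp\eta_n$. For $\ell\ge1$ put $A(\ell)=\sum_{1\le j\le\ell}j^{-2\alpha}$. Note that $x^{1-2\alpha}\le CA(\ell)$ for $1\le x\le\ell$.

**Theorem 1.** *Let conditionally independent observations be controlled by a threshold sequence with exponent $0<\alpha<1$ and any level. Then, for all large $n$,*

$$R_n\ge c\left(n^{-2s/(2s+1)}+r_n\right).$$

**Proof.** By (4) it suffices to prove $R_n\ge cr_n$. A shift of $G$ by a small multiple of $n^{-\alpha/2}$ cannot be detected. We construct a change of $f_1,f_2$ which imitates such a shift, and bound the information carried by the difference.

For $0<\eta\le1/2$ put $\ell=\eta^{-1/(1-\alpha)}$ and $\kappa=\kappa(\eta)=\eta A(\ell)$. Then $\ell^{-\alpha}\le C\kappa$, and

$$\kappa\asymp\eta^{\alpha/(1-\alpha)},\quad \eta\log(1/\eta),\quad \eta\qquad\text{for }\alpha<\tfrac12,\ \ \alpha=\tfrac12,\ \ \alpha>\tfrac12\text{ respectively}.$$

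Let $\chi(\eta)=\kappa^2$ if $u=0$, and $\chi(\eta)=\kappa^2+\eta$ otherwise. In every case

$$\eta_n\chi(\eta_n)\asymp n^{\alpha-1}. \tag{8}$$

Put $h=m'-\varphi(u)-um$. We first prove that, for an $\eta$-subset $S$ of any finite set of nonzero integers,

$$E_S\,E\big(E[h(Z_0)\mid I_S]\big)^2\le C\chi(\eta). \tag{9}$$

*Step 1. Proof of (9) for $u\ne0$.* For $i\notin S$ let $V_i(S)=D\,E(G_i\mid G_S)$. By (5), $Eh(Z_0)=Eh'(Z_0)=0$, so the Hermite expansion of $h(Z_0)$ has no terms of order below two. Since $E(Z_0\mid G_S)=E(G_0\mid G_S)$, Mehler's formula gives, for every $u$,

$$E\big(E[h(Z_0)\mid G_S]\big)^2\le CV_0(S)^2. \tag{10}$$

For $j\ne0$ put $q_j=\big(\int_{|\omega|>1/\ell}e^{ij\omega}g(\omega)d\omega\big)^2$. Parseval's identity and (1) give

$$\sum_jq_j\le CA(\ell),\qquad q_j\le C\min(|j|,\ell)^{-2\alpha}.$$

If $T=\sum_{j\in S}c_jG_j$ has variance one, then $\sum c_j^2\le\tau^{-2}$. Split the spectral integral for $EG_iT$ at $|\omega|=1/\ell$ and apply the Cauchy–Schwarz inequality to each part. This yields

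$$V_i(S)=\sup_T(EG_iT)^2\le C\Big(\ell^{-\alpha}+\sum_{j\in S}q_{j-i}\Big). \tag{11}$$

Consequently

$$E_SV_i(S\setminus\{i\})\le C\kappa,\qquad E_SV_0(S)^2\le C\Big(\kappa^2+\eta\sum_jq_j^2\Big). \tag{12}$$

We have $\eta\sum_{|j|>\ell}q_j^2\le C\ell^{-2\alpha}\kappa\le C\kappa^2$. The quantity $\eta\sum_{|j|\le\ell}q_j^2$ is at most $C\eta$ if $\alpha\ge1/3$. If $\alpha<1/3$, it is at most $C\eta\ell^{1-3\alpha}=C\ell^{-2\alpha}\le C\kappa^2$. With (10) and Jensen's inequality, this proves (9) for $u\neq0$.

*Step 2. Proof of (9) for $u=0$.* Now $h$ is even, so a single sign gives no prediction of $h(Z_0)$. We exploit this at the point $j\in S$ nearest to $0$, choosing the positive one in a tie. The empty set contributes nothing to (9).

Let $S'=S\setminus\{j\}$. Then $P(i\in S')\le\min(\eta,2|i|\eta^2)$, and two given points belong to $S'$ with probability at most $\eta^2$. Since $|i|q_i\le CA(\ell)$ for $|i|\le\ell$, inequality (11) gives

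$$E_SV_0(S')^2\le C\Big(\kappa^2+\eta^2\sum_{|i|\le\ell}|i|q_i^2+\eta\sum_{|i|>\ell}q_i^2\Big)\le C\kappa^2. \tag{13}$$

Fix $S$, abbreviate $V_i=V_i(S')$, and put

$$\Lambda_0=E[m'(Z_0)\mid G_{S'}],\qquad \Lambda=E[m'(Z_0)\mid G_{S'},I_j].$$

These are conditional densities of $G_0$ at zero, and both are at most $1/\tau$.

Given $G_{S'}$, let $(G_0,G_j)$ have means $\mu_0,\mu_j$, standard deviations $\sigma_0,\sigma_j$ and correlation $r$. The independent terms $\tau\varepsilon_i$ ensure that $\sigma_0,\sigma_j,\sqrt{1-r^2}\ge\tau$. Also $r=(\rho_j-E\mu_0\mu_j)/(\sigma_0\sigma_j)$, so $r^2\le C(\rho_j^2+V_0)$.

By Bayes' formula, $\Lambda/\Lambda_0$ is the likelihood ratio at $I_j$ of the Bernoulli laws with parameters $\Phi(x')$ and $\Phi(x)$, where

$$x=\mu_j/\sigma_j,\qquad x'=(x-r\mu_0/\sigma_0)/\sqrt{1-r^2}.$$

Their squared Hellinger distance is at most that of $N(x',1)$ and $N(x,1)$, hence at most $(x-x')^2/4$. Since $(\Lambda-\Lambda_0)^2\le4\tau^{-2}(\sqrt{\Lambda/\Lambda_0}-1)^2$, we obtain

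$$E(\Lambda-\Lambda_0)^2\le CE(x-x')^2\le C(r^4V_j+r^2V_0)\le C\big(V_0^2+\rho_j^2(V_0+V_j)\big).$$

By (10), $E(\Lambda_0-\varphi(0))^2\le CV_0^2$. Moreover $E[h(Z_0)\mid I_S]=E[\Lambda-\varphi(0)\mid I_S]$. In view of (13), it remains to average $\rho_j^2(V_0+V_j)$ over $S$.

If $|j|>\ell$, this quantity is at most $C\ell^{-2\alpha}\le C\kappa^2$. The event $i\in S$ is independent of $S\setminus\{i\}$. By (12), the case $|j|\le\ell$ therefore contributes at most $C\sum_{0<|i|\le\ell}\eta\rho_i^2\kappa\le C\kappa^2$. This proves (9).

*Step 3. A one-parameter family.* Let $|\theta|\le\theta_0=1/(8+8|u|)$ and $\delta=1/4+\theta u\ge1/8$. Given the states, let $U_i$ be independent signs with means

$$x_i=\theta\varphi(u)+\delta(I_i-p_1),\qquad |x_i|\le1/2 .$$

Form $Y$ as in Lemma 2. Choose $\psi_{1},\psi_{-1}\in W_s(L)$ with disjoint supports; sufficiently wide smooth bumps will do. Draw $X_i$ from $\psi_{Y_i}$.

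These observations satisfy Definition 1. The densities $f_1,f_2$ are convex combinations of $\psi_{\pm1}$, so they belong to $W_s(L)$, and

$$\bar f=\tfrac12(\psi_1+\psi_{-1})+\tfrac12\sqrt\eta\,\theta\varphi(u)(\psi_1-\psi_{-1}). \tag{14}$$

The vector $Y$ is sufficient. We claim that its information about $\theta$ satisfies, uniformly in $\theta$,

$$\mathcal J(Y)\le C\big(n^\alpha+n\eta\chi(\eta)\big). \tag{15}$$

*Step 4. Proof of (15).* Fix $S\subset\{1,\dots,n\}$. Introduce a second parameter by replacing every $Z_i$ by $Z_i+t$, keeping the constants in $x_i$ fixed. At $t=0$ write $\partial_\theta=\delta^{-1}\partial_t-\partial$, which defines a directional derivative $\partial$. Scores are linear in the direction, so we may bound the information of $U_S$ in the directions $\partial_t$ and $\partial$ separately.

The information about $t$ is at most that of $(G_i+t)_{i\le n}$, which equals $\sup_c(\sum c_j)^2/D(\sum c_jG_j)$. Write $\sum c_j$ as the integral of $\sum c_je^{ij\omega}$ against the Dirichlet kernel. The Cauchy–Schwarz inequality bounds the supremum by

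$$C\int_{-\pi}^{\pi}\frac{\min(n^2,\omega^{-2})}{g(\omega)}\,d\omega\le Cn^\alpha ,$$

an order known from [11].

For the other direction, note that $E(U_i\mid Z)=\theta\varphi(u)+\delta m(Z_i+t)$, so $\partial E(U_i\mid Z)=h(Z_i)$. Put $H_i=E[h(Z_i)\mid I_{S\setminus\{i\}}]$. The $I_j$ are independent given $Z$, and hence

$$\partial P(U_S=y)=\sum_{i\in S}\frac{y_i}2E\Big[h(Z_i)\prod_{j\in S\setminus\{i\}}\frac{1+y_jx_j}2\Big]
=E\Big[\mathbf 1\{U_S=y\}\sum_{i\in S}\frac{H_iU_i}{1+U_ix_i}\Big].$$

The score is thus the conditional expectation of the last sum given $U_S$. Given the states, the summands are independent and centred, with variances $H_i^2/(1-x_i^2)$. The information is therefore at most $\frac43\sum_{i\in S}EH_i^2$. By (9) and stationarity, its average over $\eta$-subsets is at most $Cn\eta\chi(\eta)$. Lemma 2 now gives (15).

Finally, the van Trees inequality [12] states that every estimate of $\theta\in[-\theta_0,\theta_0]$ has maximal quadratic risk at least $(\sup_\theta\mathcal J(Y)+\pi^2/\theta_0^2)^{-1}$. Projecting a density estimate onto the line (14), we obtain

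$$R_n\ge\frac{c\,\eta}{n^\alpha+n\eta\chi(\eta)} .$$

Take $\eta=\eta_n$ and use (8). ∎

We now show that this bound is sharp when $\alpha>1/3$.

**Theorem 2.** *Let conditionally independent observations be controlled by a threshold sequence with known law, exponent $1/3<\alpha<1$ and any level. Then, as $n\to\infty$,*

$$R_n\asymp n^{-2s/(2s+1)}+r_n .$$

**Proof.** We estimate the error that the fluctuating frequencies cause in the kernel estimate, and subtract it.

Take $a=(n^{-2s/(2s+1)}+r_n)^{-1/(2s)}$, so that $a^{-2s}+a/n$ has the required order. Since $\alpha>1/3$, in all cases $r_n\ge cn^{-(1+\alpha)/2}$. Together with $a\le r_n^{-1/4}$, this gives

$$\eta_n\ge cn^{-(1-\alpha)/2},\qquad \frac{a}{\sqrt n\,\eta_n}\le Cn^{-(3\alpha-1)/8},\qquad n^{-2\alpha}+\frac{\log n}n\le Cr_n. \tag{16}$$

Put $K_i=k_a(\cdot-X_i)$ and $\Delta=k_a*(f_1-f_2)$. Then $\|\Delta\|\le C$ and

$$K_i=k_a*\bar f+\zeta_i\Delta+B_i .$$

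Given $Z$, the $B_i$ are independent and centred. They satisfy $\|B_i\|\le C\sqrt a$ and $E(\langle B_i,v\rangle^2\mid Z)\le L\|k\|_{L_1}^2\|v\|^2$.

Let $N=\lfloor n/4\rfloor$. Below, $j_0$ and then $J$ are sufficiently large fixed integers, depending only on the law of $G$ and on $u$.

*Step 1. The direction and length of $\Delta$.* For large $J$, the number $\gamma=E(\zeta_0-\zeta_J)(\zeta_1-\zeta_{2J})$ is positive. Let $M$ be the symmetric part of the operator

$$\frac1{N\gamma}\sum_{i=1}^N(K_i-K_{i+J})\otimes(K_{i+1}-K_{i+2J}).$$

Write $M=(1+\lambda)\Delta\otimes\Delta+M^\circ$, where $M^\circ$ collects the terms containing some $B_i$. The variable $\lambda$ is a centred function of $Z$. By (7), $E|\lambda|^p\le C_pn^{-p\alpha/2}$.

Given $Z$, the operator $M^\circ$ is a sum of boundedly many martingales whose increments have Hilbert–Schmidt norm at most $Ca/N$. Burkholder's inequality gives $E\|M^\circ\|^p\le C_p(a/\sqrt n)^p$. By (16), the event

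$$\mathcal A=\{|\lambda|\le1/4,\ \|M^\circ\|\le\eta_n/4\}$$

fails with probability smaller than every power of $1/n$. Our estimate will have norm at most $n^C$, so the complement of $\mathcal A$ is negligible.

Let $Q\ge0$ be the largest eigenvalue of $M$, with unit eigenvector $v$. Put

$$d=\langle\Delta,v\rangle,\qquad\hat\eta=\max(Q,\eta_n),\qquad\eta=\|\Delta\|^2+\eta_n .$$

We have $|Q-(1+\lambda)d^2|\le\|M^\circ\|$ and $Q\ge(1+\lambda)\|\Delta\|^2-\|M^\circ\|$. Hence on $\mathcal A$,

$$\|\Delta-dv\|^2\le\eta_n,\qquad \hat\eta\asymp\eta,\qquad |d|\,|d^2/\hat\eta-1|\le C(|\lambda|+\sqrt{\eta_n}). \tag{17}$$

*Step 2. Reduction to a scalar problem.* A bar over a sequence denotes its average over $2N<i\le3N$. From now on we use only indices within $C\sqrt n$ of this range. For them put

$$Y_i=\langle K_i,v\rangle=\langle k_a*\bar f,v\rangle+d\zeta_i+e_i .$$

Let $\mathcal H$ be generated by $Z$ and the observations used in Step 1. Given $\mathcal H$, the $e_i$ are independent and centred, with bounded variances.

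Our estimate is $\tilde f=\bar K-\hat cv$, with $\hat c$ defined below. Its error is

$$(k_a*\bar f-\bar f)+\bar B+\bar\zeta(\Delta-dv)+(d\bar\zeta-\hat c)v .$$

The first two terms contribute $O(a^{-2s}+a/n)$. By (7), $E\bar\zeta^4\le Cn^{-2\alpha}$, so (16) gives

$$E\,\bar\zeta^2(\lambda^2+\eta_n)\le Cr_n. \tag{18}$$

With (17), this handles the third term. It remains to construct $\hat c$ such that

$$E(\hat c-d\bar\zeta)^2\mathbf 1_{\mathcal A}\le Cr_n. \tag{19}$$

*Step 3. The case $u\ne0$.* When $Z$ is shifted by $t$, Plackett's identity gives the covariance at lag $j\neq0$ as

$$\gamma_j(t)=\frac1{2\pi}\int_0^{\rho_j}\frac{e^{-(u-t)^2/(1+x)}}{\sqrt{1-x^2}}\,dx .$$

The ratio $\gamma_j'(0)/\gamma_j(0)$ is $2u$ times a weighted mean of $1/(1+x)$ over $[0,\rho_j]$. It is therefore strictly monotone in $\rho_j$. So the vectors $(\gamma_j(0),\gamma_j'(0))$ for $j=1$ and $j=j_0$ are linearly independent.

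As $J\to\infty$, these vectors are the limits of the value and the $t$-derivative at zero of $E(\zeta_0-\zeta_J)(\zeta_j-\zeta_{2J})$. Hence a fixed linear combination $T$ of the two statistics

$$\overline{(Y_i-Y_{i+J})(Y_{i+j}-Y_{i+2J})},\qquad j=1,\ j_0,$$

has the form $T=d^2F+T^\circ$, where $EF=0$ and $\partial_tEF|_{t=0}=\varphi(u)$. Here $F$ is the same combination with $\zeta$ in place of $Y$. Given $\mathcal H$, the term $T^\circ$ is an average of centred, finitely dependent variables with bounded variances. Thus $E((T^\circ)^2\mid\mathcal H)\le C/n$.

The first chaos component of $F-\bar\zeta$ is the average of a fixed finite combination of the $Z_{i+j}$ whose coefficients sum to zero. It telescopes and has variance $O(n^{-2})$. Applying (7) with $q=2$, and then (16), gives $E(F-\bar\zeta)^2\le Cr_n$.

To find the sign of $d$, use

$$T_1=\overline{(Y_{i-j_0}-Y_{i+J})(Y_i-Y_{i+2J})(Y_{i+j_0}-Y_{i+3J})}=d^3F_1+T_1^\circ .$$

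By Lemma 1, $EF_1$ is a nonzero constant with the sign of $u$. By (7), $F_1/EF_1\ge1/2$ outside an event of probability smaller than every power of $1/n$, which we discard. As before, $E((T_1^\circ)^2\mid\mathcal H)\le C/n$. For $d\neq0$, the conditional probability that $\hat s=\operatorname{sign}(uT_1)$ differs from $\operatorname{sign}d$ is thus at most

$$\min(1,C/(nd^6))\le Cn^{-1/3}d^{-2}.$$

Put $\hat c=\hat sT/\sqrt{\hat\eta}$. Then

$$\hat c-d\bar\zeta=\bar\zeta\Big(\frac{\hat sd^2}{\sqrt{\hat\eta}}-d\Big)+\hat s\,\frac{d^2(F-\bar\zeta)+T^\circ}{\sqrt{\hat\eta}} .$$

When the sign is correct, the first term contributes $O(r_n)$ by (17) and (18). When it is wrong, that term is at most $C|d\bar\zeta|$ and contributes $O(n^{-\alpha-1/3})=O(r_n)$. The second term contributes $O(r_n+1/(n\eta_n))=O(r_n)$. This proves (19).

*Step 4. A cubic statistic for $u=0$.* Now $\gamma_j'(0)=0$, so we turn to third moments. Let $\ell\ge1$ be the least power of two that is at least $\hat\eta^{-1/(1-\alpha)}$ if $\alpha<1/2$, and at least $1/\hat\eta$ if $\alpha\ge1/2$. By (16), $\ell\le C\sqrt n$.

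On $\mathcal A$, the number $\ell$ lies in a deterministic set of bounded cardinality. It therefore suffices to prove (19) for each deterministic $\ell\asymp\eta^{-1/(1-\alpha)}$ or $\ell\asymp1/\eta$, respectively.

Define probability weights $w_1,w_2,w_3$ on the integers as follows.

* If $\alpha<1/2$, then $w_p$ is uniform on $\{2pj_0\ell+1,\dots,2pj_0\ell+\ell\}$.
* If $\alpha\ge1/2$, then $w_2(0)=1$, and $w_3(j)=w_1(-j)$ is proportional to $j^{-\alpha}$ on $j_0\le j\le j_0\ell$.

The filters $c_p(j)=w_p(j)-w_p(j-pJ\ell)$ have zero sums and disjoint supports. Put $z_p(i)=\sum_jc_p(j)\zeta_{i+j}$ and

$$T=\overline{\prod_{p=1}^3\sum_jc_p(j)Y_{i+j}}=d^3F+T^\circ,\qquad F=\overline{z_1z_2z_3}.$$

Let $\beta=\varphi(0)^{-1}\partial_tEF|_{t=0}$, where $t$ again shifts $Z$. This number is known. We take

$$\hat c=T/(\beta\hat\eta).$$

Put $\Gamma=A(\ell)\ell^{\alpha-1}\ge c\ell^{-\alpha}$. We claim that

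$$|\beta|\ge c\Gamma^2. \tag{20}$$

Since the filters have zero sums, $EF$ is, for every $t$, a signed sum of eight weighted averages of third cumulants. All indices involved are at least $j_0$ apart, so Lemma 1 applies.

For $p\ne p'$, the average correlation under $w_p\times w_{p'}$ is at most $C\Gamma$. It is at least $c\Gamma$ when one of $p,p'$ equals $2$. The term with three unshifted weights therefore has a derivative of absolute value at least $c\Gamma^2$.

In each of the other seven terms, one index is at distance at least $J\ell/2$ from the other two. The derivative of such a term is at most $C(J\ell)^{-\alpha}\Gamma\le CJ^{-\alpha}\Gamma^2$ in absolute value. These constants do not depend on $J$, so a large $J$ gives (20).

*Step 5. The fluctuation of $F$.* We prove that

$$E(F-\beta\bar\zeta)^2\le\begin{cases}C\ell^{1-3\alpha}/n,&\alpha<1/2,\\ C/n,&\alpha\ge1/2.\end{cases} \tag{21}$$

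The $z_p$ are bounded. For $\alpha<1/2$, inequality (7) also gives $Ez_p^4\le C\ell^{-2\alpha}$. Let $\beta_j=E\partial_j(z_1z_2z_3)(0)$. Then $\sum\beta_j=\beta\varphi(0)$. The sum $\sum|\beta_j|$ is at most $C\ell^{-\alpha}$ for $\alpha<1/2$, and at most $C$ otherwise.

The variable $F-\beta\bar\zeta$ is odd in $Z$, so it has no components of even order. Its first component is $\sum_j\beta_j(\overline{Z_{i+j}}-\overline{Z_i})$. Each difference has variance at most $C\ell^{2-\alpha}/n^2$. Since $\ell\le C\sqrt n$, this component satisfies (21).

For the components of order at least three we use $\sum\rho_j^3<\infty$. By (7), $\|\nabla^3(\beta\bar\zeta)\|^2\le C\beta^2/n$, which is within (21). For $\alpha\ge1/2$, (7) and the triangle inequality give $\|\nabla^3F\|^2\le C/n$.

For $\alpha<1/2$ we use (6). If $q\ge1$, then

$$|\langle\nabla^qz_p(i),\nabla^qz_p(i')\rangle|\le C\sum_{j,j'}|c_p(j)c_p(j')|\,\rho^q_{i-i'+j-j'} .$$

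For $q=1,2$, the right side is at most $C(\ell+|i-i'|)^{-q\alpha}$, because $q\alpha<1$. For $q=3$, its sum over $i'$ is bounded.

A term of (6) with some $k_p=3$ has two undifferentiated factors, so its expectation is at most $C\ell^{-2\alpha}/n$. Every other term is at most $Cn^{-1}\sum_j(\ell+|j|)^{-3\alpha}\le C\ell^{1-3\alpha}/n$. This proves (21).

*Step 6. The noise term and the conclusion.* Put $\sigma=\Gamma^2/A(\ell)\ge c/\ell$. The term $T^\circ$ is a sum of seven multilinear forms in distinct $e_i$. There is one for each nonempty set $\Pi\subset\{1,2,3\}$ of factors from which the noise is taken.

Given $\mathcal H$, the second moment of each form is at most a constant times the sum of its squared coefficients. Since $d^2\le\eta$, this is at most

$$\frac C{N^2}\sum_{i,i'}\ \prod_{p\in\Pi}|\Psi_p(i-i')|\prod_{p\notin\Pi}\eta\,|z_p(i)z_p(i')|,\qquad \Psi_p(y)=\sum_jc_p(j)c_p(j+y).$$

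We have $\sum_y|\Psi_p(y)|\le4$ and $|\Psi_p|\le\Psi_p(0)$. Use one factor from $\Pi$ to perform the sum over $i'$, choosing $p=2$ whenever $2\in\Pi$. After taking expectations and applying Hölder's inequality, each of the other two factors contributes at most $C\sigma$:

* For $\alpha<1/2$, we have $\Psi_p(0)=2/\ell$ and $\eta(Ez_p^4)^{1/2}\le C/\ell$.
* For $\alpha\ge1/2$, we have $\Psi_1(0)=\Psi_3(0)\asymp\sigma$ and $\eta\le C/\ell$.

Thus $E(T^\circ)^2\le C\sigma^2/n$. Multiplying (21) by $\eta^3\ge d^6$ also gives at most $C\ell^{-2}/n\le C\sigma^2/n$. By (20),

$$E\,(T/\beta-d^3\bar\zeta)^2\le\frac{C\sigma^2}{n\Gamma^4}=\frac C{nA(\ell)^2}.$$

Finally,

$$\hat c-d\bar\zeta=d\bar\zeta\,(d^2/\hat\eta-1)+(T/\beta-d^3\bar\zeta)/\hat\eta .$$

The first term contributes $O(r_n)$ by (17) and (18). The second contributes at most $C/(n\eta^2A(\ell)^2)$.

For $\alpha<1/2$, $\alpha=1/2$ and $\alpha>1/2$, the product $\eta A(\ell)$ has order $\eta^{\alpha/(1-\alpha)}$, $\eta\log(2+1/\eta)$ and $\eta$, respectively. These functions increase and $\eta\ge\eta_n$, so $\eta A(\ell)\ge c\kappa(\eta_n)$. By (8), $1/(n\kappa(\eta_n)^2)\asymp r_n$. This proves (19), and Theorem 1 supplies the matching lower bound. ∎

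The order of $D(\nu_n/n)$ thus does not determine the best accuracy. At the order $n^{-1/2}$ allowed by (3), Theorem 2 gives, for every even $s\ge2$,

$$R_n\asymp(n\log n)^{-2/3}\quad\text{if }p_1=p_2,\qquad R_n\asymp n^{-3/4}\quad\text{if }p_1\ne p_2 .$$

Both rates improve on the kernel estimate by a power of $n$. Both fall short of the rate for independent samples by a power of $n$.

Under (3) alone, no improvement need be possible. Take a stationary renewal sequence whose intervals have tails $\asymp j^{-3/2}$, and assign independent states to the intervals. The state covariances are $\asymp j^{-1/2}$, so (3) holds. With probability at least $cn^{-1/2}$ the state $b_2$ never occurs, and the sample then does not depend on $f_2$. Comparing two fixed choices of $f_2$, and using (2), gives $R_n\asymp n^{-1/2}$.

For equally probable threshold states, the risk is not monotone in the strength of the memory. Over $1/3<\alpha<1$ its order is largest at $\alpha=\sqrt2-1$, where $R_n\asymp n^{-(4\sqrt2-5)}$. For $\alpha\le1/3$ only the lower bound has been proved.
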